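# OPTIMAL CONVERGENCE ORDERS FOR SINGULAR EQUATIONS WITH SEMISMOOTH DERIVATIVES, WITH AND WITHOUT THE RANGE OF THE JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Izmailov and Solodov converges quadratically to a singular solution $\bar x$ of a once differentiable equation $F(x)=0$. Besides $F$ and $F'$, it uses an operator $\bar P$ annihilating the range of $F'(\bar x)$, and the derivative of $\bar PF'$ in a direction $p$. We determine what is lost without these two ingredients. We consider all deterministic local methods in dimension $n\ge4$ that receive $p$ and a bound on the initial error, and evaluate $F$ and $F'$ at points of their choice. If $F'$ is strongly semismooth at $\bar x$ and $F$ is 2-regular along the null-space component of $p$, the supremum of attainable R-orders per evaluation is $2$ when $\bar P$ is given, and $(1+\sqrt{13})/3=1.535\ldots$ when it is not. Under the hypotheses of Izmailov and Solodov, where only $\bar PF'(\cdot)p$ must be strongly semismooth, the supremum is $\sqrt2$ when $\bar P$ is given. Without $\bar P$, no method is superlinearly convergent on that class.

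**Key words.** singular solution, 2-regularity, semismoothness, order of convergence, lower bound.

**AMS subject classifications.** 65H10, 65Y20, 90C30, 90C33

## 1. Introduction.

This paper asks how fast one can compute a solution $\bar x$ of

$$F(x)=0 \tag{1.1}$$

when $A=F'(\bar x)$ is singular. The mapping $F$ takes a neighborhood of $\bar x\in\mathbf R^n$ into $\mathbf R^n$ and has a Lipschitzian derivative.

Izmailov and Solodov [4] apply a nonsmooth Newton method to $F(x)+\bar PF'(x)p=0$, where $\bar PA=0$ and $p\in\mathbf R^n$. Their iteration matrix is

$$H_p(x)=F'(x)+(\bar PF')'(x;p).$$

The method needs $\bar P$ in advance. For complementarity problems $\bar P$ can be found by identifying the degenerate indices, but in general it is unknown. The method also needs a directional derivative of the Jacobian. We ask which rates remain possible when these requirements are dropped.

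A *problem* is a triple $(F,\bar x,p)$. We study two classes.

- The class $\mathcal W$ is defined by the hypotheses for quadratic convergence in [4, Theorem 2.2]. For some $\bar P$ with $\bar PA=0$, the mapping $\bar PF'$ is directionally differentiable along $p$ at all points near $\bar x$, and $\bar PF'(\cdot)p$ is strongly semismooth at $\bar x$. All limit points of $H_p(x)$ as $x\to\bar x$, including $H_p(\bar x)$, are nonsingular.
- In the class $\mathcal S$, the whole derivative $F'$ is strongly semismooth at $\bar x$, as in [2, 11], and $A+\bar P(F')'(\bar x;\bar p)$ is nonsingular. Here $\bar P$ is the orthogonal projector onto $(\operatorname{im}A)^\perp$, and $\bar p$ is the orthogonal projection of $p$ onto $\ker A$. This condition is 2-regularity in the null direction $\bar p$.

A *method* is any deterministic procedure that receives $p$, a point $x^0$, and a positive number $\varepsilon\ge\|x^0-\bar x\|$. It chooses points one at a time and learns $F$ and $F'$ at each. After $k$ such *evaluations* it produces an output $\hat x^k$. Memory and arithmetic are unrestricted.

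A method has *order* $\sigma>1$ on a class if, for each problem in the class, all sufficiently small $\varepsilon$, and all admissible $x^0$, there is $q\in(0,1)$ with $\|\hat x^k-\bar x\|\le q^{\sigma^k}$ for large $k$. The *optimal order* is the supremum of these $\sigma$ over all methods, or $1$ if there are none.

THEOREM 1.1. *Let $n\ge4$, and let $\rho=(1+\sqrt{13})/3$ be the positive root of $3\rho^2=2\rho+4$. The optimal orders are as follows.*

| | $\bar P$ given | $\bar P$ not given |
|---|---|---|
| class $\mathcal S$ | $2$ | $\rho=1.535\ldots$ |
| class $\mathcal W$ | $\sqrt2$ | $1$ |

*In the last case no method is even R-superlinearly convergent on the class. The entries $2$ and $1$ are unchanged if an evaluation reveals the entire germ of $F$ at the chosen point.*

The main result is the entry $\rho$. It shows that on $\mathcal S$, at the cost of one evaluation per step, no use of memory or extrapolation can restore the quadratic rate when the range of $A$ is unknown. The other entries show that the order obtained in [4] is best possible, and that under the hypotheses of [4] both extra ingredients are needed to obtain it.

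For sufficiently smooth $F$, superlinear accelerations of Newton's method at singular solutions are classical; see [3, 6, 7]. For instance, Kelley's scheme [6] has order arbitrarily close to $(1+\sqrt5)/2$ per cycle of two evaluation points at a simple singularity; see also [9]. Recent work on analytic systems includes a quadratic method using second derivatives [8] and a superlinear first-derivative method for corank one [5]. For strongly semismooth $F'$, the closest results are those of Oberlin and Wright [11] and of Fischer, Izmailov and Jelitte [2], which give linear rates for Newton-type methods. Maximal orders at regular solutions are studied in [1, 13]. We are not aware of an earlier determination of the optimal order on $\mathcal S$ or $\mathcal W$.

Our methods borrow three known devices: doubling the singular part of the Newton step [3, 12], steps with a rank-truncated Jacobian [14], and separate treatment of the regular and singular components [8]. The lower bounds use a resisting oracle in the sense of [10]. The difficulty is that the oracle must keep moving the solution, and the kernel and range of its Jacobian, in fixed dimension and without destroying semismoothness.

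We use the following notation. Norms are Euclidean, $E$ is the identity, and $M^\dagger$ is the pseudoinverse of $M$. The matrix $[M]_r$ is obtained by keeping the $r$ largest singular values of $M$. A Lipschitzian mapping $\Psi$ is *strongly semismooth* at $\bar x$ if it is directionally differentiable there and

$$\sup_{V\in\partial\Psi(x)}\|\Psi(x)-\Psi(\bar x)-V(x-\bar x)\|=O(\|x-\bar x\|^2), \tag{1.2}$$

where $\partial$ is Clarke's generalized Jacobian. By (1.2), the quotient $(\Psi(\bar x+\tau d)-\Psi(\bar x))/\tau$ has $\tau$-derivative $O(\|d\|^2)$ almost everywhere. Hence (1.2) alone implies directional differentiability, together with the expansion $\Psi(\bar x+d)=\Psi(\bar x)+\Psi'(\bar x;d)+O(\|d\|^2)$.

## 2. Methods Using First Derivatives Only.

The results of this section hold for every $n$. Fix $\sigma\in(1,2)$ and put

$$t_0=\varepsilon^{1/3},\qquad t_{k+1}=t_k^\sigma .$$

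Constants in $O(\cdot)$ depend only on the problem and on $\sigma$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $k$.

For a problem in $\mathcal S$, let $B(d)=(F')'(\bar x;d)$ and $Q(d)=\frac12B(d)d$. Then $B$ is Lipschitzian and positively homogeneous, and

$$F'(\bar x+d)=A+B(d)+O(\|d\|^2),\qquad F(\bar x+d)=Ad+Q(d)+O(\|d\|^3). \tag{2.1}$$

As $\tau\downarrow0$, the mapping $d\mapsto(F(\bar x+\tau d)-\tau Ad)/\tau^2$ and its derivative converge locally uniformly to $Q$ and $B$. Thus $Q'=B$. From (2.1) we also get

$$2F(y)=(F'(y)+A)(y-\bar x)+O(\|y-\bar x\|^3). \tag{2.2}$$

LEMMA 2.1. *For each problem in $\mathcal S$ there are $\delta,C>0$ with the following property. If $\kappa\in\{1,2\}$, $0<t\le\delta$, and $\|M-\kappa A-tB(\bar p)\|\le\delta t$, then*

$$\|e\|\le C\big(\|Me\|+\|\bar PMe\|/t\big)\qquad\forall e\in\mathbf R^n.$$

*Proof.* The matrix $\big((E-\bar P)/\kappa+\bar P/t\big)M$ differs by $O(\delta)$ from the nonsingular matrix $A+\bar PB(\bar p)$. $\square$

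Both methods for $\mathcal S$ begin by evaluating $F'(x^0)$. For small $\varepsilon$, the number $r$ of its singular values exceeding $\sqrt\varepsilon$ equals $\operatorname{rank}A$. If $M$ is close to $A$, then $\|[M]_r-A\|\le2\|M-A\|$ and $\|[M]_r^\dagger\|=O(1)$. In particular, the orthogonal projection $\tilde p$ of $p$ onto $\ker[F'(x^0)]_r$ satisfies $\tilde p=\bar p+O(\varepsilon)$.

### 2.1. The Case of Given $\bar P$.

PROPOSITION 2.2. *For a problem in $\mathcal S$ and small $\varepsilon$, the iteration*

$$y^k=x^k+t_k\tilde p,\qquad x^{k+1}=y^k-F'(y^k)^{-1}(E+\bar P)F(y^k)$$

*satisfies $\|x^{k+1}-\bar x\|=O(t_k^2)$. It therefore has order $\sigma$.*

*Proof.* Suppose $\|x^k-\bar x\|=o(t_k)$, which holds for $k=0$. Then $M=F'(y^k)=A+t_kB(\bar p)+o(t_k)$. By (2.1),

$$M(x^{k+1}-\bar x)=(E-\bar P)Q(y^k-\bar x)+O(t_k^3).$$

Lemma 2.1 gives $\|x^{k+1}-\bar x\|=O(t_k^2)=o(t_{k+1})$. $\square$

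REMARK 2.1. The proof also works with $p$ in place of $\tilde p$ whenever $A+\bar PB(p)$ is nonsingular. For the complementarity reformulation in [4], with Lipschitzian second derivatives of the data, this requires condition (3.8) of [4] for only one partition of the degenerate indices.

PROPOSITION 2.3. *For a problem in $\mathcal W$ and small $\varepsilon$, write $x=x^k$, $t=t_k$, $y=x+tp$, and let*

$$x^{k+1}=x-\Big(F'(x)+\bar P\,\frac{F'(y)-F'(x)}t\Big)^{-1}\Big(F(x)+2\bar P\,\frac{F(y)-F(x)}t-\bar PF'(y)p\Big).$$

*Then $\|x^{k+1}-\bar x\|=O(t_k^2)$. This method has order $\sqrt\sigma$.*

*Proof.* Suppose $\|x-\bar x\|=o(t)$. Put $\Psi=\bar PF'(\cdot)p$ and $V(s)=(\bar PF')'(x+sp;p)$. By [4, Lemma 2.1], this directional derivative belongs to $\partial\Psi(x+sp)$. Thus (1.2) gives

$$\Psi(x+sp)-V(s)(x-\bar x)-sV(s)p=O(t^2),\qquad 0\le s\le t.$$

Integrating in $s$, with integration by parts in the last term, we obtain

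$$2\bar P(F(y)-F(x))-t\bar PF'(y)p-\bar P(F'(y)-F'(x))(x-\bar x)=O(t^3).$$

Divide by $t$ and add $F(x)-F'(x)(x-\bar x)=O(t^2)$. The matrix inverted in the iteration is $H_p(\bar x)+o(1)$, so the estimate follows. Each step costs two evaluations. $\square$

### 2.2. The Case of Unknown $\bar P$.

To use (2.2) we need an estimate of $A$, which is best obtained very close to $\bar x$. But Lemma 2.1 requires evaluations well away from $\bar x$ in the direction $\bar p$. We meet both needs by keeping consecutive evaluation points almost collinear with $\bar x$ and extrapolating along their line.

Let $y^0=x^0+t_0\tilde p$, $y^1=x^0+t_1\tilde p$, and $\lambda_k=t_k/t_{k-1}$. For $k\ge1$, with $\lambda=\lambda_k$, compute

$$m^k=\frac{y^k-\lambda y^{k-1}}{1-\lambda},\qquad A_k=\Big[\frac{F'(y^k)-\lambda F'(y^{k-1})}{1-\lambda}\Big]_r,\qquad \Pi_k=E-A_k^\dagger A_k,$$

$$G^k=\frac{(1-2\lambda)F(y^k)+\lambda^2F(y^{k-1})+(1-\lambda)F'(y^k)(m^k-y^k)}{(1-\lambda)^2}.$$

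Here $G^k$ is the quadratic Hermite extrapolation of $F$ to $m^k$. Then set

$$\begin{aligned}
\tilde x^k&=y^k-2(F'(y^k)+A_k)^{-1}F(y^k),\\
x^{k+1}&=m^k-A_k^\dagger G^k+\Pi_k(\tilde x^k-m^k),\\
y^{k+1}&=x^{k+1}+\lambda_{k+1}\Pi_k(y^k-x^{k+1}).
\end{aligned} \tag{2.3}$$

Each iteration needs one new evaluation.

THEOREM 2.4. *Let $3/2\le\sigma<\rho$. For a problem in $\mathcal S$ and small $\varepsilon$, iteration (2.3) is well defined and $\|x^{k+1}-\bar x\|=O(t_k^2)$. It therefore has order $\sigma$.*

*Proof.* Put $d^k=y^k-\bar x$. We prove by induction that

$$\|d^k-\lambda_kd^{k-1}\|\le K_1t_{k-1}^2,\qquad \|Ad^k\|\le K_2t_k^{4/\sigma^2}. \tag{2.4}$$

The constants $K_1,K_2\ge1$ are fixed below, before $\varepsilon$ is taken small. For $k=1$ both left-hand sides are $O(t_0^3)$, so (2.4) holds.

Assume (2.4) up to index $k$. Write $t=t_k$, $b=t_{k-1}^2=t^{2/\sigma}$, $d=d^k$, and

$$\omega=d-\lambda d^{k-1}=(1-\lambda)(m^k-\bar x).$$

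Since $\|d^j/t_j-d^{j-1}/t_{j-1}\|\le K_1t_{j-1}^{2-\sigma}$, summation gives $d^j/t_j=\bar p+o(1)$ for all $j\le k$.

*The extrapolations.* By (2.1) and homogeneity,

$$F'(y^k)-\lambda F'(y^{k-1})=(1-\lambda)A+B(d)-B(d-\omega)+O(tt_{k-1}).$$

Hence $\eta:=\|A_k-A\|=O(K_1b)=o(t)$.

The formula for $G^k$ is linear in $F$ and exact for affine mappings. The remainders in (2.1) contribute $O(t^2t_{k-1})$ to it, which is $O(b^2)$ because $\sigma\ge3/2$. The contribution of $Q$ to its numerator is

$$(1-2\lambda)Q(d)+Q(d-\omega)+B(d)\big(\omega-(1-\lambda)d\big)=Q(d-\omega)-Q(d)+B(d)\omega=O(\|\omega\|^2).$$

Thus $G^k=A(m^k-\bar x)+O(K_1^2b^2)$, and consequently

$$G^k=A_k(m^k-\bar x)+O(K_1^2b^2). \tag{2.5}$$

*The point $\tilde x^k$.* Let $M=F'(y^k)+A_k=2A+tB(\bar p)+o(t)$ and $\tilde e=\tilde x^k-\bar x$. Lemma 2.1 applies to $M$, and (2.2) gives

$$M\tilde e=(A_k-A)d+O(t^3).$$

Since $\bar PA=0$,

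$$\bar P(A_k-A)d=\bar P(A_k-A)A_k^\dagger A_kd=O\big(\eta\|Ad\|+\eta^2t\big).$$

Therefore

$$\|\tilde e\|=O\big(t^2+\eta\|Ad\|/t\big)=O\big(t^2+K_1K_2t^{2/\sigma+4/\sigma^2-1}\big).$$

The last exponent exceeds $2$ precisely because $\sigma<\rho$. So for small $\varepsilon$ we have $\|\tilde e\|\le C_0t^2$, with $C_0\ge1$ independent of $K_1$ and $K_2$.

*The next iterate.* Let $e=x^{k+1}-\bar x$. By (2.5),

$$e=A_k^\dagger\big(A_k(m^k-\bar x)-G^k\big)+\Pi_k\tilde e=\Pi_k\tilde e+O(K_1^2b^2).$$

We have $b^2=o(t^2)$, $t^2\le b$, and $\|A\Pi_k\|\le\eta$. It follows that $\|e\|\le2C_0t^2$ and $\|Ae\|=O(K_1^2b^2)$. Next,

$$d^{k+1}-\lambda_{k+1}d=(E-\lambda_{k+1}\Pi_k)e-\lambda_{k+1}A_k^\dagger A_kd.$$

The last term is $O(K_2t^{\sigma-1+4/\sigma^2}+\eta t^\sigma)=o(t^2)$, since $\sigma+4/\sigma^2>3$ for $\sigma<2$. This proves the first inequality in (2.4) for $k+1$, with $K_1=3C_0$. Finally, $t^\sigma\le b$, so

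$$\|Ad^{k+1}\|\le\|Ae\|+O(\eta t^\sigma)=O(K_1^2b^2).$$

As $b^2=t_{k+1}^{4/\sigma^2}$, the second inequality holds with $K_2$ a suitable multiple of $K_1^2$. $\square$

## 3. The Lower Bound for an Unknown Range.

Write points of $\mathbf R^4$ as $(u,v)$ with $u\in\mathbf R^2$ and $v\in\mathbf C$. Let

$$F_0(u,v)=(u,v^2),\qquad p=(0,1).$$

We perturb $F_0$ infinitely often, each time moving its zero while preserving all answers already given.

For a mapping $H$ that is $C^1$ on $\mathbf R^4$ and $C^\infty$ away from $c$, define the seminorm

$$|H|_c=\sup_{x\ne c}\ \max\Big\{\|H''(x)\|,\ \frac{\|H'(x)-H'(c)-H''(x)[x-c]\|}{\|x-c\|^2}\Big\}. \tag{3.1}$$

The second expression vanishes for $F_0$. Hence a bound on $|F-F_0|_c$ controls both the Lipschitz constant of $F'$ and its strong semismoothness at $c$.

Fix a smooth $\chi:\mathbf R^4\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Put $\chi_R(x)=\chi((x-c)/R)$. The constants in the next two lemmas are absolute. The first lemma moves the zero.

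LEMMA 3.1. *Let $F(c)=0$, $|F-F_0|_c\le1$, $A=F'(c)$, and $N(x)=F(x)-A(x-c)$. For $0<R\le R'\le1$ and $\|h\|\le R^2/4$, define*

$$\tilde F(x)=A\big(x-c-\chi_{R'}(x)h\big)+N\big(x-\chi_R(x)h\big).$$

*Then $\tilde F(c+h)=0$, $\tilde F'(c+h)=A$, and*

$$|\tilde F-F_0|_{c+h}\le|F-F_0|_c+O\big(\|h\|/R^2+\|Ah\|/R'^3\big).$$

*Moreover, $F-\tilde F=\chi_{R'}Ah+W$, where $W=O(R\|h\|)$, $W'=O(\|h\|)$, and $W(x)=0$ for $\|x-c\|\ge R$.*

*Proof.* Let $\varphi(x)=x-\chi_R(x)h$ and $\tilde N=N\circ\varphi$. We have $\varphi(x)=c$ only for $x=c+h$. On $\|x-c\|\le R/2$ the mapping $\varphi$ is a translation, so the bounds in (3.1) carry over unchanged.

On $R/2\le\|x-c\|\le R$ we have $\varphi'=E+O(\|h\|/R)$, $\varphi''=O(\|h\|/R^2)$, and $N'(\varphi)=O(R)$. Thus

$$\tilde N'=N'(\varphi)+O(\|h\|),\qquad \tilde N''=N''(\varphi)+O(\|h\|/R).$$

Farther out, $\tilde N=N$. So for all $x$ with $\|x-c\|\ge R/2$,

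$$\tilde N'(x)-\tilde N''(x)[x-c-h]=N'(\varphi)-N''(\varphi)[\varphi-c]+O(\|h\|),$$

while $\|\varphi(x)-c\|=(1+O(\|h\|/R))\|x-c-h\|$. This accounts for the term $\|h\|/R^2$.

Direct differentiation gives $|\chi_{R'}Ah|_{c+h}=O(\|Ah\|/R'^3)$. The bounds on $W=N-\tilde N$ follow from $N'(x)=O(\|x-c\|)$, $N''=O(1)$, and the estimate of $\varphi'$. $\square$

The second lemma restores an answer by a correction supported in a thin cone. The correction is small when the prescribed data nearly satisfy Euler's identity for mappings homogeneous of degree two.

LEMMA 3.2. *Let $d=y-c$, $t=\|d\|$, and $0<w\le t\le R/8\le1/8$. Given a vector $f$ and a matrix $g$, put $e=2f-gd$. There is a mapping $H$ with $H(y)=f$, $H'(y)=g$, $H(c)=0$, $H'(c)=0$, and*

$$|H|_c=O\Big(\frac{\|f\|+\|e\|+w\|g\|}{Rw^2}+\frac{\|e\|}{wt^2}\Big).$$

*It vanishes for $\|x-c\|\ge R$, and near every $x\ne c$ with $\operatorname{dist}(d,\operatorname{span}\{x-c\})>w$.*

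*Proof.* Write $x-c=sd+z$ with $z\perp d$. Fix a smooth $\zeta$ supported in $[1/2,2]$ with $\zeta(1)=0$ and $\zeta'(1)=1$. For $s>0$ let

$$H_0=\chi\Big(\frac z{sw}\Big)(s^2f+sgz),\qquad H_1=\chi\Big(\frac z{sw}\Big)\zeta(s)e,$$

and extend both by zero. Put $H=\chi_RH_0-H_1$. The interpolation conditions follow by differentiation. The support lies in the cone $\|z\|\le sw$, which gives the last assertion.

The change of variables $x\mapsto(s,z/w)$ has Lipschitz constant at most $1/w$. The mapping $H_0$ is positively homogeneous of degree two in $x-c$. Evaluating at $s=1$, we get $H_0''=O(\mu)$, where $\mu=(\|f\|+w\|g\|)/w^2$. By Euler's identity, the numerator in (3.1) vanishes for $H_0$. For $\chi_RH_0$ it is therefore zero on $\|x-c\|\le R/2$, and it is $O(\mu R)$ elsewhere. Hence $|\chi_RH_0|_c=O(\mu/R)$.

In the variables $(s,z/w)$, the mapping $H_1$ has derivatives $O(\|e\|)$, and the vector $x-c$ is bounded on its support. Thus $H_1''=O(\|e\|/w^2)$, while $H_1'$ and $H_1''[x-c]$ are $O(\|e\|/w)$. On that support $\|x-c\|\ge t/2$, and the estimate follows. $\square$

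Now fix $\sigma\in(\rho,2)$ and choose $\nu>0$ so small that

$$\frac\sigma2-\nu>\frac23>\frac{1+\nu}\sigma,\qquad \sigma>1+3\nu,\qquad \frac{3\sigma}2-\nu>1+3\nu+\frac{2+4\nu}\sigma. \tag{3.2}$$

At $\nu=0$ the last inequality says exactly that $\sigma>\rho$. For small $b_0>0$ put

$$b_k=b_0^{\sigma^k},\qquad w_k=b_k^{1+\nu},\qquad a_{k+1}=b_k^{2+4\nu}.$$

From now on, constants in $O(\cdot)$ are independent of $k$ and $b_0$. The symbol $o(\cdot)$ refers to $b_0\to0$, uniformly in $k$.

PROPOSITION 3.3. *For small $b_0$ there is a rule with the following properties. It starts from $F_0$ and $c_0=0$. At stage $k\ge1$ it receives two arbitrary points $y^k,\hat x^{k-1}$ and returns a mapping $F_k$ with a zero $c_k$. The limits $F=\lim F_k$ and $\bar x=\lim c_k$ exist, $(F,\bar x,p)\in\mathcal S\cap\mathcal W$, and for all $k\ge1$*

$$F(y^k)=F_k(y^k),\quad F'(y^k)=F_k'(y^k),\quad \|c_{k-1}-\bar x\|\le4b_k,\quad \|\hat x^{k-1}-\bar x\|\ge4w_k.$$

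*Proof.* Add a dummy point $y^0=(0,\mathrm i)$. Call $y^k$ *near* if $\|y^k-c_k\|\le b_k^{2/3}$; the dummy point is not near. We arrange the following at each stage $k\ge1$.

(i) $F_k(c_k)=0$ and $\operatorname{rank}F_k'(c_k)=2$. The mappings $F_k$ and $F_{k-1}$ have the same values and derivatives at $y^0,\dots,y^{k-1}$, and coincide for $\|x-c_{k-1}\|\ge2b_{k-1}^\nu$. The quantity $|F_k-F_0|_{c_k}+\|F_k'(c_k)-F_0'(0)\|$ exceeds its previous value by at most $O(b_{k-1}^\nu)$, so it stays $O(b_0^\nu)$.

(ii) $\|c_k-c_{k-1}\|\le2b_k$. The point $c_k$ is at distance at least $5w_k$ from $\hat x^{k-1}$, from $y^k$, and from each line joining $y^k$ to a different point $y^j$, $j<k$.

(iii) If $y^k$ is near, there is a unit vector $\xi_k$ with

$$|\langle\xi_k,F_k'(c_k)(y^k-c_k)\rangle|\ge a_k/2,\qquad \langle\xi_k,F_k'(c_k)(y^{k-1}-c_k)\rangle=O(a_k).$$

We describe stage $k+1$. Write $c=c_k$, $A=F_k'(c)$, $b=b_k$, $w=w_k$, and

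$$R_1=b^{\sigma/2-\nu},\qquad R_2=b^{2/3},\qquad R_3=b^{1/2}.$$

By (3.2), $R_1<R_2$ and, whenever the indices make sense,

$$R_2=o(w_{k-1}),\qquad R_3=o(w_{k-2}),\qquad R_1b^\sigma\le b^{1+3\nu}a_k\le a_{k+1}. \tag{3.3}$$

*Step 1: the new zero.* In the plane $\operatorname{im}A$, take a unit vector $\xi_{k+1}$ orthogonal to $A(y^k-c)$. Let $h_2=\pm a_{k+1}A^\dagger\xi_{k+1}$, with the sign chosen so that

$$|\langle\xi_{k+1},A(y^{k+1}-c-h_2)\rangle|\ge a_{k+1}. \tag{3.4}$$

Next choose $h_1$ in the disc of radius $b_{k+1}$ in the plane $\ker A$, so that $c_{k+1}=c+h$, $h=h_1+h_2$, satisfies (ii). There are at most $k+3$ distance conditions, and each excludes a subset of a strip of width $10w_{k+1}$. The excluded area is at most $20(k+3)w_{k+1}b_{k+1}<\pi b_{k+1}^2$, so such an $h_1$ exists.

Since $\sum_{m>i}2b_m\le4b_{i+1}\le w_i$, all distances listed in (ii) at stage $i$ remain at least $4w_i$ for later centers. Suppose $1\le i\le k$ and $\|y^i-c_{k+1}\|\le2w_{i-1}$. Then $\|y^i-y^j\|\ge\|y^j-c_{k+1}\|/2$ for $j<i$. Computing the area of the triangle with vertices $c_{k+1},y^i,y^j$ in two ways, we obtain

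$$\operatorname{dist}\big(y^i-c_{k+1},\operatorname{span}\{y^j-c_{k+1}\}\big)\ge2w_i,\qquad j<i. \tag{3.5}$$

*Step 2: the shift.* Apply Lemma 3.1 to $F_k$ with $R=R_1$ and $R'=R_2$. The seminorm increases by $O(b^{2\nu})$. By (3.3), the data at $y^j$, $j<k$, do not change. If $y^k$ is not near, its data do not change either. In that case put $F_{k+1}=\tilde F$ and $D=0$, and go to Step 5.

Suppose that $y^k$ is near. Let $d=y^k-c_{k+1}$ and $d'=y^{k-1}-c_{k+1}$. Let $\tilde f$ and $\tilde g$ be the value and derivative of $F_k-\tilde F$ at $y^k$. Lemma 3.1 and (3.3) give $\tilde f=O(a_{k+1})$, $\tilde g=O(b^{1+3\nu})$, and $2\tilde f-\tilde gd=e_1+e_2$, where

$$e_1=\big(2\chi_{R_2}(y^k)-\chi_{R_2}'(y^k)d\big)Ah,\qquad e_2=2W(y^k)-W'(y^k)d.$$

Since $e_2=0$ unless $\|d\|\le2R_1$, we have

$$e_1\in\operatorname{im}A,\qquad e_1=O(a_{k+1}),\qquad e_2=O(R_1b^\sigma)=O(b^{1+3\nu}a_k). \tag{3.6}$$

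*Step 3: turning the kernel and the range.* We cancel the Euler defect $e_1+e_2$ by changing the Jacobian at the zero without changing its rank. By (3.5) with $i=k$, there is a vector $\ell$ with $\langle\ell,d\rangle=1$, $\langle\ell,d'\rangle=0$, and $\|\ell\|\le1/w$. Put

$$\tilde A=A+e_1\ell^T,\qquad D=e_1\ell^T+\frac{e_2\,\xi_k^T\tilde A}{\langle\xi_k,\tilde Ad\rangle}.$$

By (iii) and $a_{k+1}=o(a_k)$, the denominator has modulus at least $a_k/4$, and $\langle\xi_k,\tilde Ad'\rangle=O(a_k)$. Together with (3.6), this gives

$$\|D\|=O(b^{1+3\nu}),\qquad Dd=e_1+e_2,\qquad Dd'=O(\|e_2\|). \tag{3.7}$$

The range of $\tilde A$ lies in $\operatorname{im}A$, and $A+D$ is a left multiple of $\tilde A$. So $A+D$ has rank at most $2$. Its rank is exactly $2$ because it is close to $F_0'(0)$.

Add $\chi_{R_3}(x)D(x-c_{k+1})$ to $\tilde F$. This term has seminorm $O(\|D\|/R_3^2)=O(b^{3\nu})$ at $c_{k+1}$. By (3.3), it vanishes near $y^j$ for $j\le k-2$.

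*Step 4: restoring the answers.* Discrepancies $(f,g)$ from the data of $F_k$ remain at two points at most. In the notation of Lemma 3.2, (3.7) gives the following.

- At $y^k$: $f=O(a_{k+1})$, $g=O(b^{1+3\nu})$, and $e=0$.
- At $y^{k-1}$, and only if $\|d'\|\le2R_3$: $f$ and $e$ are $O(b^{1+3\nu}a_k)$, and $g=O(b^{1+3\nu})$.

Apply Lemma 3.2 to each discrepancy, with center $c_{k+1}$, width $w$, and $R=b^\nu$. Both corrections have seminorm $O(b^\nu)$. For the second we use $\|d'\|^2\ge w_{k-1}^2\ge a_k$.

By (3.3) and (3.5), each correction vanishes near all points $y^j$ of smaller index. The correction at $y^{k-1}$ also vanishes near $y^k$, because

$$\operatorname{dist}(d',\operatorname{span}\{d\})=\frac{\|d'\|}{\|d\|}\operatorname{dist}(d,\operatorname{span}\{d'\})\ge2w.$$

Adding the corrections produces $F_{k+1}$. It satisfies (i), with $F_{k+1}'(c_{k+1})=A+D$.

*Step 5: condition (iii).* If $y^{k+1}$ is near, then

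$$D(y^{k+1}-c_{k+1})=O(b^{1+3\nu+2\sigma/3})=o(a_{k+1})$$

by (3.2). So (3.4) gives the first estimate in (iii). The second follows from

$$\langle\xi_{k+1},(A+D)(y^k-c_{k+1})\rangle=\langle\xi_{k+1},-Ah+D(y^k-c_{k+1})\rangle=O(a_{k+1}).$$

The last constant comes from (3.6) and does not depend on the previous constant in (iii). This completes the induction.

*Step 6: the limit.* The derivatives $F_k'$ are uniformly Lipschitzian, and the sequence $F_k$ is eventually constant outside any neighborhood of $\bar x$. So $F_k\to F$ in $C^1$ on bounded sets, $F$ is $C^\infty$ away from $\bar x$, and $|F-F_0|_{\bar x}=O(b_0^\nu)$. Hence $F(\bar x)=0$, $\operatorname{rank}F'(\bar x)=2$, and $F'$ is strongly semismooth at $\bar x$.

The orthogonal projector $\bar P$ and the vector $\bar p$ are within $O(b_0^\nu)$ of those of $F_0$. Therefore $F'(\bar x)+\bar PB(\bar p)$, and $H_p(x)$ for all $x$ near $\bar x$, are within $O(b_0^\nu)$ of the nonsingular operator $(u,v)\mapsto(u,2v)$. The problem thus belongs to $\mathcal S\cap\mathcal W$. The remaining assertions follow from (i) and (ii). $\square$

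A local method is allowed a radius of convergence that depends on $F$. We therefore need a single $F$ that defeats it from arbitrarily good starting points.

THEOREM 3.4. *For $n\ge4$, no method that is not given $\bar P$ has order greater than $\rho$ on $\mathcal S\cap\mathcal W$.*

*Proof.* Let $n=4$. We interleave countably many runs of the method. Divide the stages into blocks $k_i<k\le k_{i+1}$ with $k_{i+1}/k_i\to\infty$, and assign infinitely many blocks to each run. A run whose first block begins after stage $k$ starts from $x^0=c_k$ with $\varepsilon=4b_{k+1}$. At each of its stages it submits its current output and its next evaluation point, and receives the data of the new mapping.

By Proposition 3.3, all these are valid runs on the limit problem, and their values of $\varepsilon$ tend to zero. At the last stage of the block ending at $k_{i+1}$, the active run has made $K=(1-o(1))k_{i+1}$ evaluations, where now $i\to\infty$. Its error is at least

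$$4w_{k_{i+1}}=\exp\big(-\sigma^{(1+o(1))K}\big).$$

This happens infinitely often in every run, so the order is at most $\sigma$. Now let $\sigma\downarrow\rho$.

For $n>4$, use the mapping $(x,x')\mapsto(F(x),x')$. $\square$

## 4. The Remaining Lower Bounds.

In each case we give a rule like that of Proposition 3.3. The interleaving argument and the extension to larger $n$ are then the same as in Theorem 3.4.

### 4.1. The Case of Given $\bar P$.

In this subsection $h_2=0$, and the Jacobian at the zero is always $F_0'(0)$. Hence $\bar P$ can be announced in advance.

PROPOSITION 4.1. *For $n\ge4$, no method has order greater than $2$ on $\mathcal S\cap\mathcal W$, even if it is given $\bar P$ and each evaluation reveals the germ of $F$.*

*Proof.* Take $\sigma>2$ and $\nu>0$ with $\sigma/2-\nu>1+\nu$. Choose $h=h_1$ as in Step 1, and let $F_{k+1}$ be given by Lemma 3.1 with $R=R'=R_1$. Now $R_1=o(w_k)$, so this change and all later ones leave fixed neighborhoods of $y^0,\dots,y^k$ untouched. Step 6 applies as before. $\square$

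PROPOSITION 4.2. *For $n\ge4$, no method has order greater than $\sqrt2$ on $\mathcal W$, even if it is given $\bar P$.*

*Proof.* Take $\sigma\in(\sqrt2,2)$ and $\nu>0$ with

$$\sigma/2-\nu>(1+\nu)/\sigma,\qquad 3\sigma/2-\nu>2+4\nu,\qquad\sigma>1+3\nu.$$

Let $L(u,v)=\operatorname{Im}v$, so that $Lp=0$. Add to (ii) the requirement $|L(y^k-c_k)|\ge5w_k$, which excludes one more strip. Drop (iii).

At stage $k$ we weaken the seminorm (3.1). For $x$ outside the slab

$$\Sigma_k=\{x:|L(x-c_k)|\le w_k\},$$

the operator in the numerator is applied to $p$ before its norm is taken. The proof of Lemma 3.1 compares the expressions at $x$ with those at $\varphi(x)$. Since $\varphi(\Sigma_{k+1})\subset\Sigma_k$, that lemma remains valid for the weakened seminorms.

At stage $k+1$, choose $h=h_1$ and apply Lemma 3.1 with $R=R'=R_1$. Since $R_1=o(w_{k-1})$, only the data at $y^k$ can change, and only if $\|y^k-c\|<R_1$. In that case (3.5) holds for $i=k$. Moreover, $e_1=0$, both $\tilde f$ and $e_2$ are $O(b^{2+4\nu})$, and $\tilde g=O(b^\sigma)$. In place of Step 3, add

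$$U(x)=\tfrac12\,\chi\Big(\frac{L(x-y^k)}w\,p\Big)\,\chi_{b^\nu}(x)\,e_2 .$$

This mapping equals $e_2/2$ near $y^k$, so it cancels the Euler defect there. By the added requirement, it vanishes near $\Sigma_{k+1}$ and near all earlier points.

We have $U''=O(\|e_2\|/w^2)=O(b^{2\nu})$. Also $U'(x)p=0$ for $\|x-c\|\le b^\nu/2$. Elsewhere, $U'(x)p$ and $U''(x)[x-c_{k+1}]p$ are $O(\|e_2\|/w)$. So the weakened seminorm of $U$ is $O(b^{2\nu})$. Lemma 3.2, with $e=0$ and $R=b^\nu$, now restores the data at $y^k$ at cost $O(b^\nu)$.

In the limit, (1.2) holds for $\Psi=F'(\cdot)p$. It holds for the whole of $F'$ on the line $\bar x+\mathbf Rp$, since this line lies in every slab. Hence $(F')'(\bar x;p)$ exists. Nonsingularity of the limit points of $H_p$ follows as in Step 6, so the limit problem belongs to $\mathcal W$. $\square$

### 4.2. The Class $\mathcal W$ with Unknown $\bar P$.

PROPOSITION 4.3. *For $n\ge2$, no method that is not given $\bar P$ is locally R-superlinearly convergent on $\mathcal W$, even if each evaluation reveals the germ of $F$.*

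*Proof.* Let $\gamma:\mathbf R\to\mathbf R$ have a Lipschitzian derivative, with $\gamma(c)=\gamma'(c)=0$. Put

$$F(s,z)=(s,\ sz+\gamma(z)),\quad \bar x=(0,c),\quad p=(1,0),\quad \bar P(\alpha,\beta)=(0,\beta-c\alpha).$$

Then $\bar PF'(\bar x)=0$, the mapping $\bar PF'(s,z)p=(0,z-c)$ is affine, and

$$H_p(s,z)=\begin{pmatrix}1&0\\ z&1+s+\gamma'(z)\end{pmatrix}.$$

Thus the problem belongs to $\mathcal W$ for every such $\gamma$.

Start with $\gamma_0(z)=z^2$ and $c_0=0$, and let $r_k=10^{-k}$. Suppose $\gamma_k(z)=(z-c_k)^2$ on $I_k=[c_k-r_k,c_k+r_k]$, and no earlier evaluation point has its $z$-coordinate in $I_k$. Consider the three disjoint intervals of radius $r_{k+1}$ centered at $c_k+h$, $h\in\{0,\pm r_k/4\}$. One of them contains the $z$-coordinate of neither the current output nor the next evaluation point. Take it as $I_{k+1}$.

With a one-dimensional cutoff $\chi$, redefine the function on $I_k$ by

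$$\gamma_{k+1}(z)=\Big(z-c_k-h\,\chi\Big(\frac{z-c_k}{r_k}\Big)\Big)^2.$$

All earlier germs are preserved, and the second derivatives are bounded independently of $k$. So the limit $\gamma$ is admissible, with $c=\lim c_k$. Since $|c-c_{k+1}|<r_{k+1}/2$, the output after $k$ evaluations has error at least $10^{-k-1}/2$. In the interleaving argument, new runs start from $(0,c_k)$ with $\varepsilon=r_k$. $\square$

Theorem 1.1 now follows. The entry $2$ comes from Propositions 2.2 and 4.1, and the entry $\sqrt2$ from Propositions 2.3 and 4.2. The entry $\rho$ comes from Theorems 2.4 and 3.4, and the entry $1$ from Proposition 4.3.

## 5. Concluding Remarks.

Knowing the range of the Jacobian at the solution changes the attainable order on both classes. A remark at the end of [4, Section 2] suggests replacing the constant $\bar P$ by a computed Lipschitzian approximation. Proposition 4.3 shows that any such extension needs assumptions beyond those of [4, Theorem 2.2]. Even with $F'$ strongly semismooth and 2-regularity in a null direction, an extension that uses only $F$ and $F'$ cannot exceed order $\rho$.

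Our orders are suprema, and we have not shown that a single method attains them. The lower bounds concern deterministic methods, and those of Section 3 use rank two and corank two. The corresponding questions for randomized methods, for corank one, and for twice differentiable mappings are not settled here.
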